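\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\CF}{\mathcal C^{\mathrm F}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Optimality of Blomqvist's beta among transformed rank correlations\\ from a single variance identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koike and Hofert ranked transformed rank correlations by the best and worst asymptotic variances of their canonical estimators. They proved that Blomqvist's beta is the unique optimum on suitable sets of copulas, even if the estimators are optimally shifted. We give a shorter proof, based on one observation: in every case that matters, the square of each score has a linear regression on the square of the other. This determines the variance for all shifts at once, so the optimal shift never has to be computed. The same identity gives the fourth moment criterion for Fr\'echet copulas and the comparison with Kendall's tau. It also shows that uniqueness holds under weaker hypotheses, and on the classes of positively and of negatively quadrant dependent copulas.
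\end{abstract}

\section{Introduction}\label{sec:intro}

Concordance is the tendency of two random variables to be large together and small together. For continuous variables it depends only on their copula $C$. One way to measure it is to take $(U,V)\sim C$, choose a symmetric distribution $G$, and compute the correlation $\kappa_G(C)$ of the scores $X=G^{-1}(U)$ and $Y=G^{-1}(V)$. Uniform, normal and two-point distributions give Spearman's rho $\rho_{\mathrm S}$, van der Waerden's coefficient $\zeta$ and Blomqvist's beta $\beta$ \cite{Blomqvist}, respectively.

Koike and Hofert \cite{KH} proposed to choose $G$ according to how accurately $\kappa_G$ can be estimated. Their main result \cite[Propositions~9 and~10]{KH} is that $\beta$ minimizes both the best and the worst asymptotic variance over suitable sets of copulas, and that no other $\kappa_G$ does so. This remains true when the scores are shifted by the most favorable constant $\mu$. On Fr\'echet copulas they showed, moreover, that a smaller fourth moment of $G$ is always preferable. Their proof, the only earlier one we know, is elementary but consists of several separate calculations. It derives a formula for the optimal shift, shows by a decomposition into quadrants that this shift vanishes for radially symmetric copulas, and shows by a case analysis that it vanishes for $\beta$. It also evaluates the variance at several copulas and, for the Fr\'echet family, optimizes a function of two variables.

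The aim of this paper is to replace these calculations by one. Standardize $G$, and suppose that for some number $r$,
\begin{align}\label{eq:regression}
\E[Y^2\mid X]=rX^2+1-r,\qquad \E[X^2\mid Y]=rY^2+1-r.
\end{align}
For $\beta$ this holds under every copula, because $X^2=Y^2=1$. Under a Fr\'echet copula it holds for every $G$, because $Y^2$ is either $X^2$ or an independent copy of it. Multiplying the first equation by $X$ and by $X^2$, and the second by $Y$, gives all the mixed moments of order three and four that enter the variance. The optimality results can then be read off.

As for related literature, the resulting formulas at $\mu=0$ are in \cite{KH}, and so are the copulas at which we compare them. Our contribution is their common derivation from \eqref{eq:regression}, which also disposes of the shift. General expansions of the variance of a product go back to \cite{Goodman} and \cite{BG}. Condition \eqref{eq:regression} is the degree-two case of the regression property of orthogonal polynomials under Lancaster distributions \cite{Lancaster}; see \cite{HK} for a recent use of these distributions in measuring dependence. Rank-based estimators of $\beta$ are studied in \cite{SS} and \cite{GS}. Our proofs use no result from these papers.

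Section~\ref{sec:setting} recalls the framework and Section~\ref{sec:identity} states the variance identity. Section~\ref{sec:optimal} contains the fourth moment criterion and the main result, Proposition~\ref{prop:main}. Kendall's tau is treated in Section~\ref{sec:tau}, and Section~\ref{sec:conclusion} compares our argument with the original one. All proofs are collected in Section~\ref{sec:proofs}.

\section{Transformed rank correlations and their comparison}\label{sec:setting}

The notions in this section are those of \cite{KH}. Write $\mathcal C_2$ for the set of bivariate copulas. For independent standard uniform variables $U$ and $U'$, let $M$, $\Pi$ and $W$ be the distribution functions of $(U,U)$, $(U,U')$ and $(U,1-U)$. Their convex combinations form the set $\CF$ of Fr\'echet copulas.

Let $\mathcal G_4$ be the set of distributions on $\IR$ that are symmetric about zero and have variance one and a finite fourth moment. These are the standardized concordance-inducing distributions to be compared. For $X\sim G\in\mathcal G_4$, put
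\[
v_G=\Var(X^2)=\E[X^4]-1.
\]
Let $B\in\mathcal G_4$ be the uniform distribution on $\{-1,1\}$. Since $v_G=0$ means that $X^2=1$ almost surely,
\begin{align}\label{eq:vpositive}
v_B=0,\qquad v_G>0\quad\text{for }G\neq B.
\end{align}

\begin{definition}[Transformed rank correlation]
Let $G\in\mathcal G_4$ have quantile function $G^{-1}(u)=\inf\{x:G(x)\ge u\}$, and let $(U,V)\sim C\in\mathcal C_2$. The scores are $X=G^{-1}(U)$ and $Y=G^{-1}(V)$, and the $G$-transformed rank correlation is $\kappa_G(C)=\E[XY]$.
\end{definition}

Each $\kappa_G$ is a measure of concordance in the sense of \cite{Scarsini}; see \cite{HofertKoike}. We identify $G$ with $\kappa_G$ when convenient. Blomqvist's beta is $\beta(C)=\kappa_B(C)=2p(C)-1$, where $p(C)$ is the probability that $U$ and $V$ lie on the same side of $1/2$. A copula is totally positively imbalanced (TPI) if $p(C)=1$ and totally negatively imbalanced (TNI) if $p(C)=0$. These are the copulas with $\beta(C)=\pm1$, and they include $M$ and $W$.

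Given independent copies $(X_i,Y_i)$ of the scores and a shift $\mu\in\IR$, the canonical estimator of $\kappa_G(C)$ is
\[
\frac1n\sum_{i=1}^n(X_i+\mu)(Y_i+\mu)-\mu^2 .
\]
It is unbiased, and by the central limit theorem its asymptotic variance is $\Var((X+\mu)(Y+\mu))$.

\begin{definition}[Unshifted and optimally shifted asymptotic variances]\label{def:variance}
We consider the two conventions
\[
\sigma_G^2(C)=\Var(XY)\qquad\text{and}\qquad
\sigma_G^2(C)=\min_{\mu\in\IR}\Var\bigl((X+\mu)(Y+\mu)\bigr).
\]
In the second, the minimizing shift may depend on both $G$ and $C$.
\end{definition}

\emph{Every statement below holds under either convention.}

\begin{definition}[Preference and optimality]
Let $\mathcal D\subseteq\mathcal C_2$ and $\mathcal H\subseteq\mathcal G_4$ be nonempty. The best and worst asymptotic variances of $G$ are
\[
\underline\sigma_G^2(\mathcal D)=\inf_{C\in\mathcal D}\sigma_G^2(C),\qquad
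\overline\sigma_G^2(\mathcal D)=\sup_{C\in\mathcal D}\sigma_G^2(C).
\]
If neither exceeds its counterpart for $G'$, then $G$ is preferable to $G'$, written $G'\le_{\mathcal D}G$. Put
\[
\underline G_*(\mathcal H,\mathcal D)=\argmin_{G\in\mathcal H}\underline\sigma_G^2(\mathcal D),\qquad
\overline G_*(\mathcal H,\mathcal D)=\argmin_{G\in\mathcal H}\overline\sigma_G^2(\mathcal D).
\]
The elements of $G_*(\mathcal H,\mathcal D)=\underline G_*(\mathcal H,\mathcal D)\cap\overline G_*(\mathcal H,\mathcal D)$ are called optimal.
\end{definition}

\section{An identity for the asymptotic variance}\label{sec:identity}

All later results rest on the following proposition.

\begin{proposition}[Variance identity]\label{prop:identity}
Let $X$ and $Y$ both have distribution $G\in\mathcal G_4$ and satisfy \eqref{eq:regression}, and put $k=\E[XY]$. Then, for every $\mu\in\IR$,
\begin{align}\label{eq:identity}
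\Var\bigl((X+\mu)(Y+\mu)\bigr)=1+rv_G-k^2+\mu^2\Var(X+Y).
\end{align}
In particular, $\mu=0$ is an optimal shift.
\end{proposition}

\begin{corollary}[Blomqvist's beta and Fr\'echet copulas]\label{cor:formulas}
For every $C\in\mathcal C_2$,
\begin{align}\label{eq:beta}
\sigma_B^2(C)=1-\beta(C)^2 .
\end{align}
For every $G\in\mathcal G_4$ and $C=p_MM+p_\Pi\Pi+p_WW\in\CF$,
\begin{align}\label{eq:frechet}
\sigma_G^2(C)=1+rv_G-k^2,\qquad\text{where } r=p_M+p_W,\quad k=p_M-p_W.
\end{align}
\end{corollary}

\begin{remark}[A nonzero shift]
For $G=B$ and $\mu=-1$, the canonical estimator is the plug-in estimator of $\beta$ with known margins, and \eqref{eq:identity} gives the variance $(1+\beta)(3-\beta)$. This agrees with the value found for Farlie--Gumbel--Morgenstern copulas in \cite[Section~3]{GS}.
\end{remark}

\section{Optimal choice of the concordance-inducing distribution}\label{sec:optimal}

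\subsection{The fourth moment criterion for Fr\'echet copulas}

Formula \eqref{eq:frechet} involves $G$ only through its fourth moment. This gives \cite[Proposition~7 and Corollaries~3 and~4]{KH} in the following form.

\begin{proposition}[Fourth moment criterion]\label{prop:criterion}
Let $G,G'\in\mathcal G_4$.
\begin{enumerate}
\item If $\mathcal D\subseteq\CF$ and $v_G\le v_{G'}$, then $G'\le_{\mathcal D}G$. Hence any two elements of $\mathcal G_4$ are comparable on $\mathcal D$, and $\zeta\le_{\mathcal D}\rho_{\mathrm S}\le_{\mathcal D}\beta$.
\item We have $\underline\sigma_G^2(\CF)=\min(1,v_G)$ and $\overline\sigma_G^2(\CF)=1+v_G$. The set of minimizing copulas is $\{M,W\}$, $\{M,\Pi,W\}$ or $\{\Pi\}$ according as $v_G<1$, $v_G=1$ or $v_G>1$. If $v_G>0$, the only maximizer is $(M+W)/2$. If $v_G=0$, the maximizers are the Fr\'echet copulas with $p_M=p_W$.
\item If $\mathcal D$ is $\{M\}$, $\{W\}$, $\{M,W\}$, $\{M,\Pi,W\}$ or $\CF$, then $G_*(\mathcal H,\mathcal D)=\argmin_{G\in\mathcal H}v_G$ for every $\mathcal H$.
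\end{enumerate}
\end{proposition}

The list in \cite[Corollary~3]{KH} also contains $\mathcal D=\{\Pi\}$. This set has to be left out of Part~3, because $\sigma_G^2(\Pi)=1$ makes every $G$ optimal on it, as recorded in \cite[Proposition~6]{KH}.

\subsection{Optimality and uniqueness of Blomqvist's beta}

The main result follows directly from Corollary~\ref{cor:formulas} and does not need Proposition~\ref{prop:criterion}.

\begin{proposition}[Optimality and uniqueness of $\beta$]\label{prop:main}
Let $\mathcal D\subseteq\mathcal C_2$ and $B\in\mathcal H\subseteq\mathcal G_4$.
\begin{enumerate}
\item If $\mathcal D$ contains a TPI or TNI copula, then $\underline\sigma_B^2(\mathcal D)=0$ and $B\in\underline G_*(\mathcal H,\mathcal D)$.
\item If $\Pi\in\mathcal D$, then $\overline\sigma_B^2(\mathcal D)=1$ and $B\in\overline G_*(\mathcal H,\mathcal D)$.
\item If $(M+W)/2\in\mathcal D$, then $\overline G_*(\mathcal H,\mathcal D)=\{B\}$.
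\end{enumerate}
Thus $B\in G_*(\mathcal H,\mathcal D)$ under the hypotheses of Parts~1 and~2, and $G_*(\mathcal H,\mathcal D)=\{B\}$ under those of Parts~1 and~3.
\end{proposition}

This contains \cite[Propositions~9 and~10]{KH}, including their optimally shifted versions. Uniqueness is stated there under all three hypotheses together.

Koike and Hofert also note that $\beta$ is optimal on the two classes of quadrant dependent copulas. Their uniqueness result does not apply to these classes, since neither contains $(M+W)/2$. Formula \eqref{eq:frechet} covers them as well.

\begin{corollary}[Uniqueness under quadrant dependence]\label{cor:quadrant}
Let $\mathcal D$ be $\{C\in\mathcal C_2:C\ge\Pi\}$ or $\{C\in\mathcal C_2:C\le\Pi\}$, in the pointwise order. If $B\in\mathcal H\subseteq\mathcal G_4$, then $G_*(\mathcal H,\mathcal D)=\overline G_*(\mathcal H,\mathcal D)=\{B\}$.
\end{corollary}

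\section{Comparison with Kendall's tau}\label{sec:tau}

Let $(U,V)$ and $(\tilde U,\tilde V)$ be independent with distribution $C$, and put $X=\operatorname{sign}(U-\tilde U)$ and $Y=\operatorname{sign}(V-\tilde V)$. Kendall's tau is $\tau(C)=\E[XY]$, and its canonical estimator in \cite{KH} averages independent copies of $XY$. Define $\sigma_\tau^2(C)$ by applying Definition~\ref{def:variance} to this pair. The comparison with $\beta$ in \cite[Propositions~12 and~13]{KH} is another instance of \eqref{eq:identity}.

\begin{proposition}[Asymptotic variance of $\tau$]\label{prop:tau}
For every $C\in\mathcal C_2$, we have $\sigma_\tau^2(C)=1-\tau(C)^2$. Its infimum over $\mathcal D$ is $0$ if $\mathcal D$ contains $M$ or $W$, and its supremum is $1$ if $\Pi\in\mathcal D$. In each case this is the optimal value attained by $\beta$.
\end{proposition}

As Koike and Hofert point out, each summand of this estimator uses two observations, so the variance must be doubled in a comparison at equal sample size.

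\section{Concluding remarks}\label{sec:conclusion}

The complete proof of the main result consists of Proposition~\ref{prop:identity}, Corollary~\ref{cor:formulas} and three substitutions. The table shows which steps of \cite{KH} are replaced, both for that result and for its companions.

\begin{center}
\begin{tabular}{p{0.56\textwidth}p{0.34\textwidth}}
\toprule
Step in \cite{KH} & Replacement\\
\midrule
Separate evaluations at $\Pi$, $M$, $W$ and $(M+W)/2$, and an upper bound over all copulas (Proposition~2) & $\E[X^2Y^2]=1+rv_G$; the upper bound is not needed\\[3pt]
Formula for the optimal shift, and decomposition into four reflected quadrants (Proposition~4) & $\E[XY^2]=\E[X^2Y]=0$\\[3pt]
Case analyses of $X+Y$ and $XY$ for $\beta$ and for $\tau$ (Propositions~8 and~12) & $X^2=Y^2=1$\\[3pt]
Hessian, reparametrization and two-stage optimization (Proposition~7) & The inequalities \eqref{eq:chain} below\\
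\bottomrule
\end{tabular}
\end{center}

Two limitations should be kept in mind.
\begin{itemize}
\item Condition \eqref{eq:regression} fails for a general pair $(G,C)$. It suffices for the optimality results, but it does not replace the study in \cite{KH} of $\sigma_G^2(C)$ at other copulas, such as the description of when this variance vanishes.
\item As in \cite{KH}, the margins are assumed known. Estimating them by ranks changes the asymptotic variance in general \cite{GS}, and we make no claim about that setting.
\end{itemize}

\section{Proofs}\label{sec:proofs}

\begin{proof}[\bf Proof of Proposition~\ref{prop:identity}]
Monomials in $X$ and $Y$ of degree at most four are integrable, and $\E[X]=\E[X^3]=0$ by symmetry. Multiply the first equation in \eqref{eq:regression} by $X$ and by $X^2$, and take expectations:
\[
\E[XY^2]=0,\qquad \E[X^2Y^2]=r\E[X^4]+1-r=1+rv_G.
\]
The second equation likewise gives $\E[X^2Y]=0$. Hence $XY$ has variance $1+rv_G-k^2$ and is uncorrelated with the centered variable $X+Y$. Since $(X+\mu)(Y+\mu)=XY+\mu(X+Y)+\mu^2$, this proves \eqref{eq:identity}.
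\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:formulas}]
By Proposition~\ref{prop:identity}, under either convention it suffices to check \eqref{eq:regression} and to identify $\E[XY]$.

If $G=B$, then $X^2=Y^2=1$, so \eqref{eq:regression} holds with $r=0$, and $\E[XY]=\beta(C)$.

Now let $C\in\CF$. By symmetry, $G^{-1}(1-u)=-G^{-1}(u)$ for all but countably many $u$. So we may take $Y$ to be $X$, an independent copy $X'$, or $-X$, with probabilities $p_M$, $p_\Pi$ and $p_W$, the choice being independent of $(X,X')$. This gives $\E[XY]=p_M-p_W$ and $\E[Y^2\mid X]=(p_M+p_W)X^2+p_\Pi$, which is the first equation in \eqref{eq:regression}. The second follows because $C$ is symmetric in its arguments.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:criterion}]
1) Since $r\ge0$, formula \eqref{eq:frechet} is nondecreasing in $v_G$ at each $C\in\CF$. The standardized normal, uniform and two-point distributions have $v_G=2$, $4/5$ and $0$.

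\noindent 2) As $|k|\le r\le1$, we have $k^2\le r^2\le r$, and therefore
\begin{align}\label{eq:chain}
\min(1,v_G)\le 1-r+rv_G\le 1+rv_G-k^2\le 1+v_G.
\end{align}
The middle inequality is an equality only if $|k|=r\in\{0,1\}$, that is, at $M$, $\Pi$ and $W$. The variances there are $v_G$, $1$ and $v_G$, which gives the minimum and the minimizers. The last inequality is an equality exactly when $k=0$ and $(1-r)v_G=0$, which gives the maximum and the maximizers.

\noindent 3) On the listed sets, the pair of best and worst variances is $(v_G,v_G)$, $(\min(1,v_G),\max(1,v_G))$ or $(\min(1,v_G),1+v_G)$. In each case both entries are nondecreasing in $v_G$ and their sum is strictly increasing. Hence $G$ minimizes both over $\mathcal H$ if and only if it minimizes $v_G$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:main}]
1) By \eqref{eq:beta}, $\sigma_B^2$ vanishes at a TPI or TNI copula, and no variance is negative.

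\noindent 2) By \eqref{eq:beta} and \eqref{eq:frechet}, every $G\in\mathcal H$, including $B$, satisfies
\[
\overline\sigma_B^2(\mathcal D)\le1=\sigma_G^2(\Pi)\le\overline\sigma_G^2(\mathcal D).
\]

\noindent 3) By \eqref{eq:vpositive}, \eqref{eq:beta} and \eqref{eq:frechet}, every $G\neq B$ satisfies
\[
\overline\sigma_B^2(\mathcal D)\le1<1+v_G=\sigma_G^2\bigl((M+W)/2\bigr)\le\overline\sigma_G^2(\mathcal D).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:quadrant}]
Let $A=M$ for the first class and $A=W$ for the second. Then $\mathcal D$ contains $C_t=(1-t)\Pi+tA$ for all $t\in[0,1]$, so $B$ is optimal by Proposition~\ref{prop:main}. If $G\neq B$ and $0<t<\min(1,v_G)$, then \eqref{eq:frechet} gives $\sigma_G^2(C_t)=1+t(v_G-t)>1=\overline\sigma_B^2(\mathcal D)$. Thus $G\notin\overline G_*(\mathcal H,\mathcal D)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:tau}]
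Both signs have distribution $B$, so Proposition~\ref{prop:identity} applies with $r=0$ and $k=\tau(C)$. This gives the formula. Under $M$ we have $Y=X$, under $W$ we have $Y=-X$, and under $\Pi$ the signs are independent. Hence $\tau$ equals $1$, $-1$ and $0$ at these copulas, which gives the stated infimum and supremum. They agree with the values in Proposition~\ref{prop:main}.
\end{proof}

\end{document}
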